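\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\numberwithin{equation}{section}
\DeclareMathOperator{\sgn}{sgn}
\newcommand{\R}{\mathbb{R}}
\newcommand{\bW}{\mathbf{W}}

\title{Sharp Bounds on Interpolation by Deep ReLU Neural Networks with Positional Encodings}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Siegel proved that deep ReLU networks need $\Omega(N)$ parameters to fit binary labels on all $\delta$-separated sets of $N$ points when $\delta$ is exponentially small in $N$. We ask whether this obstruction can be removed by first passing the input through a fixed feature map, such as a positional encoding. For data in the unit ball of $\R^d$ and $H=d\log(1/\delta)$, we show that the best encoding with at most $m$ features needs $\Theta(\min\{N,\sqrt{N+H}+H/m\})$ parameters. Thus an encoding postpones the obstruction, but no encoding postpones it beyond $H\asymp N^2$. The lower bound follows from a Ramsey-type theorem: for an architecture with $P$ parameters, every set of $2^{CmP}$ points in $\R^m$ contains $4P$ points which are not shattered. We also give bounds in terms of width and depth, and in terms of nonzero weights. Finally, we show that dyadic Fourier features can require $\Omega(N)$ nonzero weights when the same number of random Fourier features require only $O(\sqrt N)$.
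\end{abstract}

\section{Introduction}

Neural networks which have to resolve fine spatial detail are often not given the coordinates of a point directly. The coordinates are first replaced by a fixed list of features, typically sines and cosines with geometric or random frequencies \cite{nerf,rahimi,tancik}. Such a map is called a positional encoding, and its purpose is to make nearby points easy to tell apart. On the theoretical side, nearby points are the source of Siegel's lower bound on interpolation by deep networks \cite{siegel}. In this work we determine how much of that lower bound survives when the network may use the best possible encoding.

We first fix notation. Let $\sigma(x)=\max(0,x)$. For $\bW=(w_1,\dots,w_L)$, let $\Upsilon^{\bW}(\R^m)$ be the class of functions
\[
A_L\circ\sigma\circ A_{L-1}\circ\cdots\circ\sigma\circ A_0,
\]
where $A_l:\R^{w_l}\to\R^{w_{l+1}}$ is affine, $w_0=m$ and $w_{L+1}=1$. We write $P=P(\bW)$ for the total number of weights and biases and $V=w_1+\dots+w_L$ for the number of hidden neurons, and we put
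\begin{equation}
\Lambda=\Lambda(\bW):=\min\{V,\;L\log(2V)\}.
\end{equation}
Both $m$ and $\Lambda$ are at most $P$. Logarithms written $\log$ are to base $2$. The constants $c,C>0$, and those implicit in $O$, $\lesssim$ and $\asymp$, are absolute. We set $\sgn(t)=1$ for $t\ge0$ and $\sgn(t)=-1$ otherwise. A class of functions \emph{shatters} a finite set if every labeling of the set by $\pm1$ equals $\sgn f$ for some $f$ in the class. Up to one additional layer, this is the same as interpolating two prescribed values.

Throughout, $0<\delta\le1/2$ and $2\le N\le\delta^{-d}$. A \emph{dataset} is a set of at most $N$ points in the unit ball of $\R^d$ with pairwise distances at least $\delta$. The quantity
\begin{equation}
H:=d\log(1/\delta)
\end{equation}
is, up to a constant factor, the number of bits needed to locate a point to within $\delta$.

Much is known about shattering all datasets when the network receives the raw coordinates. The VC-dimension of $\Upsilon^{\bW}$ is $O(P^2)$ \cite{goldberg}, and bit extraction shows that this order is attained \cite{bmm,bhlm}. Following Park et al.\ \cite{park}, Vardi, Yehudai and Shamir \cite{vardi} showed that $\sqrt N$ parameters suffice up to logarithmic factors when $d$ is fixed and $1/\delta$ is polynomial in $N$. Yang and Yang \cite{yangyang} recently gave constructions of width $W$ and depth $L$ for which $W^2L^2\log W$ is of order at most $N\log(1/\delta)$ in fixed dimension, along with lower bounds depending on $\delta$. In the other direction, Sontag \cite{sontag} proved that some set of $2P+2$ points is never shattered. Siegel \cite{siegel} made this quantitative by showing that $\delta<e^{-CN}$ forces $P\ge N/6$.

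The key fact in \cite{siegel} is that a network on the line changes sign at most $2^{O(P)}$ times, so that it separates very few neighbors in a fine grid. An encoding destroys this fact, since the single feature $\cos(\pi x/\delta)$ separates all neighbors in $\delta\mathbb Z$. It is therefore natural to ask whether the lower bound is only a consequence of presenting the data in a poor coordinate system. Memorization with positional encodings has been analyzed for linear models through the rank of the feature matrix \cite{zheng}, but to our knowledge this question has not been considered.

By an \emph{encoding with $m$ features} we mean an arbitrary map $\phi$ from the unit ball of $\R^d$ to $\R^m$. It need not be continuous or computable, its values have unlimited precision, and it contributes nothing to the parameter count. It may depend on $N$, $d$ and $\delta$, but one encoding must serve all datasets. Since $\phi$ can place the points of a grid anywhere in $\R^m$, a lower bound has to find a hard subset inside a point set about which nothing is known except its size. This is the content of our main result.

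\begin{theorem}\label{main}
Let $\bW$ be an architecture with input dimension $m$, and let $0<\eta\le1$. Then \textbf{every} set $U\subset\R^m$ with
\begin{equation}
\log|U|\ge C\eta^{-1}m\Lambda(\bW)
\end{equation}
has a subset of at most $2\lceil(1+\eta)P(\bW)\rceil$ points which is not shattered by $\Upsilon^{\bW}(\R^m)$.
\end{theorem}

Taking $m=\eta=1$ and letting $U$ be a grid recovers the ReLU case of Siegel's theorem. Taking $\eta=1/P$ shows that Sontag's $2P+2$ points can be found inside any set of size $2^{CmP^2}$. For infinite $U$, a statement of this kind is implicit in the model theory of dp-rank \cite[Chapter 4]{simon}, where it is obtained through Ramsey's theorem. The point of Theorem \ref{main} is that it gives the correct size of $U$. Indeed, for $m\le P$ it follows from \eqref{narrow} below that $O(P)$ parameters shatter every subset of $P^2$ points of the grid $\{1,\dots,2^P\}^m$. The number of points which can always be shattered thus drops from order $P^2$ to order $P$ when the ambient set reaches size $2^{\Theta(mP)}$.

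\begin{corollary}\label{cor}
Let $\phi$ be any encoding with $m$ features. If $\Upsilon^{\bW}(\R^m)\circ\phi$ shatters every dataset, then $P(\bW)>N/4$ or $H<Cm\Lambda(\bW)$.
\end{corollary}

\begin{proof}
A maximal $\delta$-separated subset $X$ of the unit ball has at least $2^H$ points, by comparing volumes. Since pairs are shattered, $\phi$ is injective on $X$. If $4P\le N$, then all subsets of $\phi(X)$ with at most $4P$ points are shattered, and Theorem \ref{main} with $\eta=1$ gives $H<Cm\Lambda$.
\end{proof}

We next show that this bound is sharp. Let $P^*(m)$ be the least $P(\bW)$ such that, for some encoding $\phi$ with at most $m$ features, $\Upsilon^{\bW}\circ\phi$ shatters every dataset. One may object that $P(\bW)$ charges for features which a network does not use, so we also consider a second count. Let $S(\phi)$ be the least $S$ such that every labeling of every dataset equals $\sgn(f\circ\phi)$ for some network $f$ with at most $S$ nonzero parameters. Here the architecture and the features which are read may depend on the data. Let $S^*(m)$ be the minimum of $S(\phi)$ over encodings with $m$ features.

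\begin{theorem}\label{sharp}
For all $m\ge1$,
\begin{equation}\label{dense}
P^*(m)\asymp\min\left\{N,\ \sqrt{N+H}+\frac Hm\right\}.
\end{equation}
For $1\le m\le2^{\sqrt N}$,
\begin{equation}\label{sparse}
S^*(m)\asymp\min\left\{N,\ \sqrt N+\frac Hm\right\}.
\end{equation}
\end{theorem}

In particular, $P^*(m)=o(N)$ if and only if $H=o(N\min\{m,N\})$. On the line, $m$ features move the critical separation from $e^{-\Theta(N)}$ to $e^{-\Theta(mN)}$ as long as $m\le N$, and no number of features moves it past $e^{-\Theta(N^2)}$. The next theorem shows that features act as a substitute for depth.

\begin{theorem}\label{depth}
Let $W\ge2$, $L\ge1$ and $1\le m\le WL$ be integers.
\begin{enumerate}
\item[(a)] Suppose that $W^2L\ge N$, or that both $W^2L^2\log W\ge N$ and $mL\log W\ge H$. Then there is an encoding with $m$ features with which networks of width $CW$ and depth $CL$ shatter every dataset.
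\item[(b)] Suppose that networks of width $W$ and depth $L$ shatter every dataset with some encoding with $m$ features. Then $W^2L\ge cN$, or both $W^2L^2\log(WL)\ge cN$ and $mL\log(WL)\ge cH$.
\end{enumerate}
\end{theorem}

The two parts match when $L$ is at most a fixed power of $W$. For deeper networks a logarithmic gap remains.

Finally, we compare two standard encodings on the line. For a finite list of frequencies $\Omega$, let
\[
\gamma_\Omega(x)=(\cos2\pi\omega x,\ \sin2\pi\omega x)_{\omega\in\Omega}.
\]
Dyadic frequencies are used in \cite{nerf}, and random frequencies in \cite{rahimi,tancik}.

\begin{theorem}\label{fourier}
Let $d=1$.
\begin{enumerate}
\item[(a)] If $\Omega=\{2^j:-2\le j\le J\}$ with $J\ge H$, then $S(\gamma_\Omega)\asymp\min\{N,\sqrt{N+H}\}$.
\item[(b)] If $\Omega$ consists of $k\ge40H$ independent uniform samples from $[0,1/\delta]$, then $S(\gamma_\Omega)\lesssim\sqrt N$ with probability at least $1-\delta$.
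\end{enumerate}
\end{theorem}

In (b), one draw of the frequencies works for all datasets simultaneously. For $\delta=2^{-N^2}$ and the same number of features, dyadic frequencies need $\Omega(N)$ nonzero weights and so are no better than the raw coordinate, while random frequencies need only $O(\sqrt N)$.

Theorem \ref{main} is proved in Section \ref{sec-main}, Theorems \ref{sharp} and \ref{depth} in Section \ref{sec-sharp}, and Theorem \ref{fourier} in Section \ref{sec-fourier}.

\section{Proof of the Main Result}\label{sec-main}

The proof uses only two counting properties of networks. Let $P,m\ge1$ be integers and let $A\ge100$. We say that a class $\mathcal F$ of functions $U\to\{\pm1\}$ has \emph{type $(P,m,A)$} if the following hold for every $t\ge1$:
\begin{enumerate}
\item[(i)] $\mathcal F$ has at most $(A(1+t/P))^P$ restrictions to any set of at most $t$ points;
\item[(ii)] for any $f_1,\dots,f_t\in\mathcal F$, the map $(f_1,\dots,f_t)$ takes at most $(A(1+t/m))^m$ values on $U$.
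\end{enumerate}
For a real-valued class these terms refer to its signs. If a class of this type shatters $N$ points, then (i) gives $N/P\le\log A+\log(1+N/P)$, and hence
\begin{equation}\label{vc}
N\lesssim P\log A.
\end{equation}

We use two classical facts about polynomials of degree at most $D$ in $k$ real variables, where $D\ge1$. First, $r$ such polynomials realize at most
\begin{equation}\label{warren}
\bigl(4eD(1+r/k)\bigr)^k
\end{equation}
sign vectors in $\{\pm1\}^r$. This form of Warren's theorem \cite{warren} follows from \cite[Lemma 17]{bhlm} after adding $k$ dummy polynomials. Second, the common zero set of any number of such polynomials has at most $(2D)^k$ connected components \cite{milnor}.

The first lemma determines the type of a network. The layer-by-layer count of \cite{bmm,bhlm} gives an exponent of order $PL$ in (i), which is too large for our purpose. The count in \cite{goldberg,siegel} has the right exponent, but gives $A=2^{O(V)}$. We combine their advantages by a perturbation argument of the kind used in \cite{warren}, which lets us apply the layer-by-layer count to only $P$ of the inputs.

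\begin{lemma}\label{type}
The class $\Upsilon^{\bW}(\R^m)$ has type $(P,m,2^{C\Lambda})$.
\end{lemma}

\begin{proof}
We prove (i) and (ii) together. The network is a function of a parameter vector and an input. Regard one of these as a variable $u\in\R^k$, where $k=P$ or $k=m$, and let the other take $t$ fixed values, which we call instances. A \emph{site} is an instance together with a hidden neuron or the output neuron, so there are $t(V+1)$ sites. The \emph{pattern} of $u$ lists the signs of the pre-activations at all sites. It suffices to show that at most $(2^{C\Lambda}(1+t/k))^k$ patterns occur.

First restrict the patterns to the hidden neurons of at most $k$ given instances. There are at most $2^{kV}$ restrictions. Moreover, once the signs in the earlier layers are fixed, the at most $kw_l$ pre-activations in layer $l$ are fixed polynomials in $u$ of degree at most $l$. By \eqref{warren}, the number of restrictions is therefore at most
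\begin{equation}\label{few}
\min\Bigl\{2^{kV},\ \prod_{l=1}^L\bigl(4el(1+w_l)\bigr)^k\Bigr\}\le2^{C\Lambda k}.
\end{equation}

For a pattern $a$ and a site $s$, let $g_{a,s}(u)$ be the pre-activation at $s$ when every earlier ReLU is replaced by the identity or by zero, as prescribed by $a$. This is a polynomial of degree at most $L+1$. It depends on $a$ only through the earlier layers of the same instance.

For each pattern $a$ which occurs, choose a point $u_a$ with that pattern. Then choose numbers $\epsilon_s>0$, one for each site, so small that $g_{a,s}(u_a)\le-2\epsilon_s$ whenever $a_s=-1$. We may take them algebraically independent over the field $\mathbb K$ generated by the coordinates of the instances. Define
\[
h_{a,s}=\begin{cases}g_{a,s}+\epsilon_s&a_s=1,\\-g_{a,s}-2\epsilon_s&a_s=-1,\end{cases}
\qquad E_a=\{u:\ h_{a,s}(u)\ge0\text{ for all }s\}.
\]
The set $E_a$ contains $u_a$. These sets are pairwise disjoint. Indeed, if $s$ is a site in the lowest layer where $a$ and $a'$ differ, then $g_{a,s}=g_{a',s}$, and the two conditions imposed at $s$ are incompatible.

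Fix $a$, and let $I$ be a maximal set of sites, possibly empty, for which
\[
Z=\{u:\ h_{a,s}(u)=0\text{ for all }s\in I\}
\]
meets $E_a$. By maximality, every $h_{a,s}$ with $s\notin I$ is strictly positive on $Z\cap E_a$. Hence $Z\cap E_a$ is both open and closed in $Z$, and $E_a$ contains a connected component of $Z$. If $u\in Z$, then each $\epsilon_s$ with $s\in I$ lies in $\mathbb K(u_1,\dots,u_k)$. This field has transcendence degree at most $k$ over $\mathbb K$, so $|I|\le k$.

Different patterns give different components, because the $E_a$ are disjoint. It remains to count the components which can arise. The number of choices of $I$ is at most
\[
\binom{t(V+1)+k}{k}\le\bigl(e(V+1)(1+t/k)\bigr)^k.
\]
Given $I$, the set $Z$ is determined by the signs $(a_s)_{s\in I}$ and by the restriction of $a$ to the hidden neurons of the instances appearing in $I$. By \eqref{few}, this leaves at most $2^k2^{C\Lambda k}$ possibilities. Each $Z$ has at most $(2L+2)^k$ components. Since $L\le V\le2^\Lambda$, the product of these bounds has the required form.
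\end{proof}

The second ingredient is combinatorial. We say that $f$ \emph{separates} a pair of points if it takes different signs at them. As in \cite{siegel}, the unshattered set will be a union of pairs which are rarely separated. A general set has no neighbors to serve as these pairs. We find them instead from (ii), by Dudley's packing argument \cite{dudley} and the minimax theorem, in the spirit of the low-crossing constructions of Chazelle and Welzl \cite{cw}. Counting sign patterns on all of $U$ would then lose a factor $m$ in the conclusion. We avoid this loss by carrying out Siegel's count on a small random sample of pairs, as in the proof of the $\epsilon$-net theorem \cite{hw}.

\begin{proposition}\label{ramsey}
Let $\mathcal F$ have type $(P,m,A)$ on $U$, and let $0<\eta\le1$. If $\log|U|\ge16\eta^{-1}m\log A$, then some subset of $U$ with at most $2\lceil(1+\eta)P\rceil$ points is not shattered by $\mathcal F$.
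\end{proposition}

\begin{proof}
Put $n=\lceil(1+\eta)P\rceil\le2P$ and $K=\lceil A^{3/\eta}\rceil\le A^{4/\eta}$. Passing to a subset, we may assume that $|U|=K^{4m}$. In particular $\mathcal F$ is finite. A pair will always consist of two distinct points of $U$.

We claim that for every probability distribution $\nu$ on $\mathcal F$, some pair is separated with $\nu$-probability at most $1/(8K)$. Suppose not, and draw $t=\lceil16K\ln|U|\rceil$ functions independently from $\nu$. The expected number of pairs separated by none of them is at most $\frac12|U|^2e^{-t/(8K)}\le\frac12$. So some $t$ functions separate all pairs, and (ii) gives
\[
K^4\le A(1+t/m)\le K(2+64K\ln K)\le66K^3.
\]
This is false since $K\ge100$, which proves the claim.

By the minimax theorem there is a distribution $\mu_0$ on pairs such that each $f\in\mathcal F$ separates a set of pairs of measure at most $1/(8K)$. A uniformly random labeling of $U$ separates each pair with probability $1/2$. We can therefore fix a labeling $y:U\to\{\pm1\}$ which separates pairs of total $\mu_0$-measure at least $1/2$. Let $\mu$ be $\mu_0$ conditioned on these pairs. Then $y$ separates every pair in the support of $\mu$, and
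\begin{equation}\label{rare}
\mu\{\text{pairs separated by }f\}\le\frac1{4K}\qquad\text{for all }f\in\mathcal F.
\end{equation}

Now suppose that every set of at most $2n$ points is shattered. Draw pairs $p_1,\dots,p_{Kn}$ independently from $\mu$. For each $I\subset\{1,\dots,Kn\}$ with $|I|=n$, choose $f_I\in\mathcal F$ which agrees with $y$ on $\bigcup_{i\in I}p_i$, by a rule depending only on $(p_i)_{i\in I}$. Then $f_I$ separates $p_i$ for every $i\in I$. The remaining pairs are independent of $f_I$, so by \eqref{rare} it separates at most $n/4$ of them in expectation. Call $I$ \emph{good} if $f_I$ separates at most $n$ of them. By Markov's inequality each $I$ is good with probability at least $1/2$. Fix an outcome in which at least half of the sets $I$ are good.

For a good $I$, the set $\{i: f_I\text{ separates }p_i\}$ contains $I$ and has at most $2n$ elements. It is determined by the restriction of $f_I$ to the at most $2Kn$ sampled points. Thus each restriction accounts for at most $\binom{2n}n$ good sets, and (i) gives
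\[
\frac12\binom{Kn}{n}\le\bigl(A(1+2Kn/P)\bigr)^P\binom{2n}{n}.
\]
We have $\binom{Kn}n\ge K^n$, $2\binom{2n}n\le4^n\le16^P$ and $1+2Kn/P\le5K$. It follows that $K^n\le(80AK)^P$. Since $n-P\ge\eta P$, we obtain $A^3\le K^\eta\le80A$, a contradiction.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
By Lemma \ref{type}, the restriction of $\Upsilon^{\bW}(\R^m)$ to $U$ has type $(P,m,2^{C\Lambda})$. Now apply Proposition \ref{ramsey}.
\end{proof}

\section{Proof of the Sharp Interpolation Bounds}\label{sec-sharp}

We begin with the analogue of Lemma \ref{type} for nonzero parameters, which uses the count of \cite{goldberg}.

\begin{lemma}\label{sparsetype}
Let $S\ge1$. If a network $f$ on $\R^m$ has at most $S$ nonzero parameters, then $\sgn f$ is determined by the signs of at most $(S+1)2^S$ affine functions, which together involve at most $S$ input coordinates. The class of all such networks has type $(S,m,m2^{CS})$.
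\end{lemma}

\begin{proof}
Delete the hidden neurons whose bias and incoming weights all vanish. At most $S$ remain. Replace each remaining ReLU by the identity or by zero in all possible ways, and list the resulting pre-activations of the hidden and output neurons. Their signs determine the true activations layer by layer, which proves the first statement. Property (ii) follows by applying \eqref{warren} to $t(S+1)2^S$ affine functions.

A nonzero parameter is located by the neuron it feeds and by its source, which is a hidden neuron, an input coordinate or the constant $1$. After numbering the neurons, there are at most $((S+1)(S+m+1))^S$ choices for these locations. For each choice, the values of the listed functions at $t$ given inputs are at most $t(S+1)2^S$ polynomials of degree at most $S$ in $S$ parameters. Now \eqref{warren} gives (i).
\end{proof}

For the upper bounds, say that a function on a finite set has \emph{cost $(W,L)$} if it agrees on that set with a network of width $O(W)$ and depth $O(L)$. The following lemma is the usual bit extraction technique \cite{bmm,bhlm,syz}. We include a proof of the form which we need.

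\begin{lemma}\label{table}
Let $W\ge2$ and $L\ge1$ be integers.
\begin{enumerate}
\item[(a)] On any finite subset of $[0,W^L)$, the floor function has cost $(W,L)$.
\item[(b)] If $M\le W^2L^2\log W$, then any map $\{0,\dots,M-1\}\to\{-1,0,1\}$ has cost $(W,L)$.
\end{enumerate}
\end{lemma}

\begin{proof}
On a finite set, a step function $\mathbf 1[x\ge a]$ agrees with a linear combination of two ReLUs. Two ReLUs can copy a value to the next layer. The product of a bit $\beta$ and a number $v\in[0,Q]$ is $\sigma(v-Q(1-\beta))$.

For (a), one layer of $W-1$ step functions finds the leading base-$W$ digit. We move its contribution from the input to a running sum and repeat this $L$ times.

For (b), we may round $W$ up to a power of two, say $2^s$. By taking a difference we may assume that the table consists of bits. Divide it into $W^2L$ words, each an integer with $L$ base-$W$ digits. Index the words by triples $(a,b,l)$ with $0\le a,b<W$ and $0\le l<L$. The input determines such a triple, the position of a digit in the word, and the position of a bit in that digit. These five numbers are found by four divisions with remainder by constants. By (a) this has cost $(W,L)$, since $M\le W^{O(L)}$.

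For each $l'=0,\dots,L-1$ we now use $O(1)$ layers as follows. We compute the $W$ indicators $\mathbf 1[a=a']$ and apply a $W\times W$ matrix to them, obtaining the words $(a,b',l')$ for all $b'$. We multiply each word by $\mathbf 1[b=b']\mathbf 1[l=l']$ and add the results to a running sum. At the end this sum is the word $(a,b,l)$. We then generate its digits as in (a), and keep the requested one by multiplying with indicators. The requested bit of this digit is an entry of a $W\times s$ table, which is read in $O(1)$ layers in the same way.
\end{proof}

The \emph{aspect ratio} of a finite set is its diameter divided by the least distance between its points. The next construction starts with a random projection, as in \cite{park,vardi}. The networks of \cite{vardi,yangyang} go on to store the projected points, which would be too expensive here. We store only the labels, using the cascade of hash tables known as fingerprinting \cite{muller}.

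\begin{proposition}\label{upper}
Let $Y\subset\R^m$ have at most $N$ points and aspect ratio at most $R$. Let $W\ge2$ and $L\ge1$ be integers with $W^2L^2\log W\ge N$ and $L\log W\ge\log R$. Then $Y$ is shattered by the architecture $(1,CW,\dots,CW)$ of depth $CL$.
\end{proposition}

\begin{proof}
Note that $NR\le W^{O(L)}$. If $g$ is a standard Gaussian vector and $v\ne0$, then each of the events $|g\cdot v|<N^{-2}|v|$ and $|g\cdot v|>N|v|$ has probability at most $N^{-2}$. There are fewer than $N^2/2$ pairs in $Y$, so some $g$ avoids both events for all their differences. After shifting and scaling, a single neuron maps $Y$ into $[0,N^3R]$ with gaps at least $1$. Taking floors, we obtain distinct integers.

For $\alpha\in[0,1)$ and an integer $M\ge1$, let
\[
h_{\alpha,M}(z)=\lfloor M\alpha z\rfloor-M\lfloor\alpha z\rfloor\in\{0,\dots,M-1\}.
\]
If distinct integers $z,z'$ have the same image, then $\alpha(z-z')$ is within $1/M$ of an integer. For uniform $\alpha$ this has probability at most $2/M$. Hence some $h_{\alpha,N^2}$ is injective on our integers. By Lemma \ref{table}(a), we have mapped $Y$ bijectively onto a set $Z_0\subset\{0,\dots,N^2-1\}$ at cost $(W,L)$.

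Suppose that $|Z_j|\le4^{-j}N$, where $0\le j\le\log_4N$, and put $M_j=\lceil8\cdot4^{-j}N\rceil$. Under a random $h_{\alpha,M_j}$, a given element of $Z_j$ collides with another with probability at most $1/4$. Fix $h_j=h_{\alpha_j,M_j}$ such that the set $Z_{j+1}$ of colliding elements has size at most $|Z_j|/4$. The last set so defined is empty.

Given a labeling of $Z_0$, let $T_j(i)$ be the label of $z$ if $z$ is the only element of $Z_j$ with $h_j(z)=i$, and let $T_j(i)=0$ if there is no such $z$. Put
\[
F(z)=\sum_{0\le j\le\log_4N}2^{-j}\,T_j(h_j(z)).
\]
For $z\in Z_j\setminus Z_{j+1}$, the terms before the $j$-th vanish. The $j$-th term has the sign of the label of $z$, and it outweighs all later terms together. So $\sgn F$ is the given labeling.

It remains to bound the cost of $F$. If $W\ge L$, then $N\le W^5$. Put $W_j=\lceil\max\{2^{-j}W,\sqrt W\}\rceil$. Then $M_j\lesssim W_j^2L^2\log W_j$ and $N\le W_j^{10}$, so $T_j\circ h_j$ has cost $(W_j,L)$ by Lemma \ref{table}. Since $\sum_jW_j\lesssim W$, we can compute the terms side by side.

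If $L>W$, then $N\le L^5$. Put $L_j=\lceil\max\{2^{-j}L,\sqrt L\}\rceil$. Then $M_j\lesssim W^2L_j^2\log W$ and $\log N\lesssim L_j$, so $T_j\circ h_j$ has cost $(W,L_j)$. Since $\sum_jL_j\lesssim L$, we can compute the terms one after another. In both cases $F$ has cost $(W,L)$, and we pad the network to the stated architecture.
\end{proof}

Taking $W=2$ and $L=\lceil\sqrt N+\log R\rceil$, we see that a single architecture with
\begin{equation}\label{narrow}
O(m+\sqrt N+\log R)
\end{equation}
parameters shatters every such set $Y$.

To define our encodings, partition the unit ball into the Voronoi cells of a maximal $\delta/3$-separated subset. There are at most $(1+6/\delta)^d\le2^{4H}$ cells, and the points of a dataset lie in distinct cells. Number the cells starting from $0$. The \emph{digit encoding} with $m$ features writes the number of the cell containing $x$ with $m$ digits in base $\lceil2^{4H/m}\rceil$. It maps each dataset injectively to a set whose aspect ratio $R$ satisfies
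\begin{equation}\label{aspect}
\log R\lesssim H/m+\log(2m).
\end{equation}

When $m=2dk$ for an integer $k$, the sinusoids $\cos(B^jx_i)$ and $\sin(B^jx_i)$ with $0\le j<k$ and $B=\delta^{-1/k}$ also satisfy \eqref{aspect}, and can be used instead. Indeed, two points of a dataset differ by some $t\in[\delta/\sqrt d,2]$ in some coordinate, and the largest $j<k$ with $B^jt\le2$ has $B^jt\ge1/(B\sqrt d)$.

\begin{proof}[Proof of Theorem \ref{sharp}]
With the cell number as the only feature, one hidden layer of $O(N)$ neurons interpolates any labels. Hence both $P^*(m)$ and $S^*(m)$ are $O(N)$.

For the other upper bound in \eqref{dense}, use the digit encoding with $m'=\min\{m,\lceil\sqrt H\rceil\}$ features. By \eqref{narrow} and \eqref{aspect},
\[
P^*(m)\lesssim m'+\sqrt N+H/m'\lesssim\sqrt{N+H}+H/m.
\]
For the lower bound, suppose that $P\le N/4$ parameters suffice with $m'\le m$ features. Corollary \ref{cor} gives $H\lesssim m'\Lambda\le\min\{mP,P^2\}$. There is a dataset with exactly $N$ points, so Lemma \ref{type} and \eqref{vc} give $N\lesssim P^2$. This proves \eqref{dense}.

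For the lower bound in \eqref{sparse}, let $S=S(\phi)<\infty$. Lemma \ref{sparsetype} and \eqref{vc} give $N\lesssim S(S+\log m)$. Since $\log m\le\sqrt N$, it follows that $S\gtrsim\sqrt N\ge\log m$. If $4S\le N$, we apply Proposition \ref{ramsey} with $\eta=1$ to the set $\phi(X)$ from the proof of Corollary \ref{cor}. This gives $H\lesssim m(S+\log m)\lesssim mS$.

For the upper bound in \eqref{sparse}, we encode the cells by Gilbert's greedy code \cite{gilbert}. Let $B=4\lceil2^{8H/m}\rceil$. At most $2^mB^{m/2}$ words of $\{0,\dots,B-1\}^m$ differ from a given word in fewer than $m/2$ places. We can therefore choose at least $(B/4)^{m/2}\ge2^{4H}$ words, any two of which differ in at least half of their places. Assign distinct words to the cells.

Given a dataset, sample $r=\lceil2\log N\rceil$ coordinates independently. Two of its points agree in all of these with probability at most $N^{-2}$. So some set of at most $r$ coordinates distinguishes all its points. The projection onto these coordinates has aspect ratio at most $B\sqrt r$. By \eqref{narrow}, $O(\sqrt N+H/m)$ nonzero parameters suffice.
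\end{proof}

\begin{proof}[Proof of Theorem \ref{depth}]
A continuous piecewise linear function on a bounded interval with at most $6W^2L$ breakpoints is represented there by a network of width $6W+2$ and depth $2L$ \cite[Lemma 4.2]{yang}. With the cell number as the first feature, this proves (a) when $W^2L\ge N$. In the other case we use the digit encoding. Since $m\le WL$, \eqref{aspect} gives $\log R\lesssim L\log W$, and Proposition \ref{upper} applies with a constant multiple of $L$.

For (b), note that $P\lesssim W^2L$ and $\Lambda\lesssim L\log(WL)$. Lemma \ref{type} and \eqref{vc} give $N\lesssim W^2L^2\log(WL)$. Corollary \ref{cor} gives $N\lesssim W^2L$ or $H\lesssim mL\log(WL)$.
\end{proof}

\section{Proof of the Bounds for Fourier Features}\label{sec-fourier}

The weakness of dyadic frequencies is that a pair of points at distance $2^{-j}$ is not distinguished at all by frequencies above $2^j$, and is barely distinguished by frequencies far below $2^j$. Pairs at many different scales therefore need many different features. To make this precise for networks with unbounded weights, we use a classical consequence of Rolle's theorem.

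\begin{lemma}\label{zeros}
Let $g(x)=a_0+\sum_{i=1}^r(a_i\cos\lambda_ix+b_i\sin\lambda_ix)$, where $0<\lambda_i\le\pi/(2\ell)$. If $g$ is not identically zero, then it has at most $2r$ zeros in $(0,\ell]$.
\end{lemma}

\begin{proof}
We use induction on $r$, the case $r=0$ being clear. The function $s(x)=\sin\lambda_rx$ is positive on $(0,\ell]$, and
\[
\tilde g:=g''+\lambda_r^2g=s^{-1}\bigl(s^2(g/s)'\bigr)'.
\]
By Rolle's theorem, $g$ has at most two more zeros than $\tilde g$. The function $\tilde g$ has the same form with $r-1$ frequencies, so we are done unless it vanishes identically. In that case $g$ is a nonzero sinusoid of frequency $\lambda_r$, which has at most one zero in $(0,\ell]$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{fourier}]
We start with the lower bound in (a). Let $S=S(\gamma_\Omega)$, $n=3S$ and $b=C_0S$, where $C_0$ is a large absolute integer. Suppose that $N\ge2n$ and $H\ge nb$. We will reach a contradiction, which proves that $S\gtrsim\min\{N,\sqrt H\}$.

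For $k=1,\dots,n$, let
\[
X_k=\{i2^{-kb}:1\le i\le2^{b-1}\}\subset(0,\ell_k],\qquad\ell_k=2^{-(k-1)b-1}.
\]
These sets are disjoint and their union $X$ is $\delta$-separated. Each $X_k$ contains $Q=2^{b-1}-1$ pairs of neighbors. There are $Q^{3S}$ ways to select one such pair from every $X_k$. Each selection is a dataset, so some network with at most $S$ nonzero parameters separates all of its pairs.

Fix a network $f$ with at most $S$ nonzero parameters. It reads at most $S$ features. Hence for at least $2S$ values of $k$ it reads no feature of frequency $2^j$ with $(k-1)b\le j<kb$. Consider such a $k$. The features with $j\ge kb$ are constant on $X_k$, and those with $j<(k-1)b$ satisfy $2\pi2^j\le\pi/(2\ell_k)$. So each affine function in Lemma \ref{sparsetype}, composed with $\gamma_\Omega$, agrees on $X_k$ with a function $g$ as in Lemma \ref{zeros}, with $r\le S$.

If $g$ separates two neighbors, it has a zero in the closed interval between them. Thus $g$ separates at most $4S$ pairs of neighbors in $X_k$, and $f\circ\gamma_\Omega$ separates at most $D=4S(S+1)2^S$ of them. It follows that a single sign pattern on $X$ accounts for at most $Q^SD^{2S}$ selections.

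On $X$, all frequencies $2^j$ with $j\ge nb$ give the same two constant features. We may merge these without increasing the number of nonzero parameters, which leaves at most $2nb+6$ features. Since $|X|=3S2^{b-1}$, Lemma \ref{sparsetype} bounds the number of sign patterns on $X$ by $(b2^{CS}Q)^S$. Therefore
\[
Q^{3S}\le(b2^{CS}Q)^S\,Q^SD^{2S}.
\]
This gives $2^{b-1}-1\le b2^{C'S}$ with $C'$ independent of $C_0$, which is false when $C_0$ is large.

The lower bound in (a) is now proved for $H\ge N$. If $H<N$, consider the multiples of $2^{-\lfloor H\rfloor}$ in $[-1,1]$. They contain a dataset of $N$ points, on which only $O(H)$ features are distinct. Lemma \ref{sparsetype} and \eqref{vc} give $N\lesssim S(S+\log N)$, and so $S\gtrsim\sqrt N$.

For the upper bound in (a), the feature $\sin(\pi x/2)$ is injective on $[-1,1]$, so $S\lesssim N$. Next let $q=\lceil\sqrt H\rceil$, and read only the $O(\sqrt H)$ frequencies $2^{iq-2}\le2^{\lceil H\rceil}$ with $i\ge0$. For $t\in[\delta,2]$, the largest of these frequencies with $\omega t\le1/2$ satisfies $\omega t\ge2^{-q-1}$. The corresponding features thus map each dataset injectively to a set of aspect ratio $2^{O(\sqrt H)}$. Now \eqref{narrow} gives $S\lesssim\sqrt{N+H}$.

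Finally we prove (b). Write $\|\cdot\|$ for the distance to the nearest integer. For fixed $t\in[\delta,2]$, the number $\omega t$ is uniform on an interval $[0,t/\delta]$ of length at least $1$. Hence $\|\omega t\|<1/20$ with probability at most $1/5$. By Hoeffding's inequality, this happens for more than half of the $k$ frequencies with probability at most $e^{-0.18k}$.

Apply this to the at most $80/\delta$ multiples of $\delta/40$ in $[\delta,2]$. Since $k\ge40H$ and $H\ge1$, the total failure probability is at most $80\delta^{-1}e^{-0.18k}\le\delta$. Moving $t$ by at most $\delta/40$ changes $\omega t$ by at most $1/40$. So with probability at least $1-\delta$, every $t\in[\delta,2]$ satisfies $\|\omega t\|\ge1/40$ for at least half of the frequencies.

Assume that this holds, and fix a dataset. Sampling as in the proof of Theorem \ref{sharp}, we find at most $\lceil2\log N\rceil$ frequencies such that any two points $x,x'$ of the dataset satisfy $\|\omega(x-x')\|\ge1/40$ for one of them. The corresponding $O(\log N)$ features map the dataset injectively to a set of aspect ratio $O(\sqrt{\log N})$. By \eqref{narrow}, any labeling is realized with $O(\sqrt N)$ nonzero parameters.
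\end{proof}

\end{document}
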